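# How Much Can a Few Samples Guarantee? Sharp Rates for Data-Starved Bandits via Shifted Water-Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

How closely can an offline learner compete with stochastic policies when each arm of a bandit has been sampled only a few times? Zhang, Zhai and Zanette (2024) bound the suboptimality by the localized Gaussian complexity of a trust region. We show that this is not the right rate and determine the right one. An explicit formula gives the minimax suboptimality, up to universal constants, for all sample counts, noise levels and radii, and all confidence levels of at least 99%. It can be smaller than the Gaussian complexity by a factor $\sqrt d$, where $d$ is the number of arms.

We also design an algorithm, Shifted Water-filling for policy IMprovement (SWIM), that certifies its improvement over the reference policy. It attains the minimax rate simultaneously against all comparators at $\chi^2$-divergence at least one from that policy. For closer comparators, adaptation has an unavoidable price, which SWIM matches up to logarithmic factors.

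## 1 Introduction

When observations are expensive, an offline dataset may hold a single reward for each action. No individual mean can then be estimated, and the Lower Confidence Bound (LCB) algorithm gives an uninformative certificate. A stochastic policy averages over many arms, so its value can still be estimated well.

Zhang, Zhai and Zanette (2024) build their TRUST algorithm on this observation. Their main theorem says that TRUST loses at most $2\mathcal G(\varepsilon)$ to any policy within distance $\varepsilon$ of a reference policy. Here $\mathcal G(\varepsilon)$ bounds the largest estimation error in that region. This is the cost of evaluating every policy in the region, whereas a learner only has to find one good policy.

We determine the cost of the second task and give an algorithm that sharpens each part of their theorem. Three ideas are involved.

- We lower every empirical mean by a multiple of its standard error, and put weight on the arms that remain above a common *water level*.
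- We compare the output with a *randomly thinned* comparator, which keeps only the arms whose noise was favorable. The noise that inflates bad arms then also works for the learner.
- Near the reference policy, we choose arm-dependent shifts so that the *Gaussian smoothing* of the objective has enough curvature.

## 2 Additional related work

Rashidinejad et al. (2021) and Li, Ma and Srebro (2022) analyze pessimism under coverage conditions. For competing with the best arm, Xiao et al. (2021) prove a lower bound in terms of the sorted sample counts. Di et al. (2026) obtain the matching expected risk for every logging distribution. This corresponds to our largest radius.

The closest result is Proposition 5.4 of Di et al. (2026), which sharpens bounds of Ji et al. (2026). It concerns uniform logging, means in $[0,1]$, and at least $A$ exactly tied optimal arms. The minimax expected risk there contains the factor $\log(d/A)/\sqrt{\log d}$, so the vanishing risk in this symmetric case is their finding. We treat arbitrary designs, rewards and stochastic comparators. We also obtain the sharp dependence on the confidence level, together with certificates of the same accuracy.

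Chernozhukov et al. (2025) and Andrews and Chen (2025) study decisions with certificates. The regret bounds of the former are again quantiles of Gaussian suprema. Shi and Barber (2026) construct adaptive intervals for the empirically best arm.

Several of our tools are borrowed. The reference policy and the selection of the largest certified improvement come from TRUST. Thresholded sums of squares and random-sign priors are classical in signal detection (Fan, 1996; Ingster and Suslina, 2003). Abernethy et al. (2014) use the convex dual of a Gaussian smoothing in online learning. Our deviation bounds at small radii rest on Talagrand (1996) and Bobkov and Götze (1999).

## 3 Data-Starved Multi-Armed Bandits

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve only universal constants, and $\|\cdot\|$ is the Euclidean norm. Products, quotients, positive parts and inequalities of vectors are coordinatewise. A scalar added to a vector is added to each coordinate. For a standard normal $Z_1$ with distribution function $\Phi$, put $\psi(t)=\mathbb E(t+Z_1)_+$ and $p_k=\Phi(-\sqrt k)$.

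### 3.1 Multi-armed bandits

We use the Gaussian model of Zhang et al. (2024), conditionally on the sample counts. There are $d\ge2$ arms with unknown means $r\in\mathbb R^d$. Arm $i$ has $N_i\ge1$ samples with known variance $\sigma_i^2>0$. The empirical means are
$$\hat r=r+sZ,\qquad s_i=\sigma_i/\sqrt{N_i},\qquad Z\sim\mathcal N(0,I_d).$$
We order the arms so that $s_1\ge\dots\ge s_d$. A policy is a probability vector $\pi$, with value $V^\pi=\pi^\top r$. The total precision, the reference policy and the distance to it are
$$n=\sum_i s_i^{-2},\qquad \mu_i=\frac1{ns_i^2},\qquad \varepsilon(\pi)=\|s(\pi-\mu)\|.$$
Note that $n\varepsilon(\pi)^2=\chi^2(\pi\|\mu)$. Expanding the square and using the ordering gives
$$\|s\pi\|^2=\varepsilon(\pi)^2+1/n,\qquad ns_j^2\ge j\quad\text{for }j\le d/2.\tag{1}$$
The trust region is $\Pi(\varepsilon)=\{\pi:\varepsilon(\pi)\le\varepsilon\}$, and $\varepsilon_0=\max_\pi\varepsilon(\pi)$. The suboptimality of $\hat\pi$ on this region is
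$$\mathrm{Reg}_\varepsilon(\hat\pi)=\max_{\pi\in\Pi(\varepsilon)}V^\pi-V^{\hat\pi}.$$

### 3.2 The trust region algorithm

Fix $\delta\in(0,1/3)$ and a finite grid $E\subset(0,\varepsilon_0]$ containing $\varepsilon_0$. For a radius $\varepsilon$, let $\lceil\varepsilon\rceil$ be the smallest grid point that is at least $\varepsilon$. Let $\mathcal G$ be any function such that, with probability at least $1-\delta$,
$$\max_{\pi\in\Pi(\varepsilon)}(\pi-\mu)^\top(sZ)\le\mathcal G(\varepsilon)\quad\text{for all }\varepsilon\in E.\tag{2}$$
TRUST maximizes $(\pi-\mu)^\top\hat r-\mathcal G(\varepsilon)$ over $\varepsilon\in E$ and $\pi\in\Pi(\varepsilon)$. Call its output $\pi_T$ and the maximum $g_T$.

**Theorem 3.1 (Zhang et al., 2024).** With probability at least $1-2\delta$, every policy $\pi$ satisfies
$$V^{\pi_T}-V^\mu\ge g_T\ge V^\pi-V^\mu-2\mathcal G(\lceil\varepsilon(\pi)\rceil).$$

The first inequality follows from (2), and the second from (2) with $-Z$ in place of $Z$. We count both events, which is why we write $2\delta$ where the original has $\delta$.

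### 3.3 A data-starved problem and the limits of Gaussian complexity

Let $d$ be even, with one sample of variance $\sigma^2$ per arm. A policy that is uniform on half of the arms has radius $\sigma/\sqrt d$. Take the half with the largest noise, and mix this policy with $\mu$. The law of large numbers shows that, for $\varepsilon\le\sigma/\sqrt d$ in $E$,
$$\mathcal G(\varepsilon)\ge(\mathbb E|Z_1|-o(1))\,\varepsilon\sqrt d.\tag{3}$$
So against the better half of the arms, the bound of Theorem 3.1 remains of order $\sigma$ however many arms there are.

### 3.4 Can the noise help?

Given a comparator $\pi$, consider the random weights $\pi_i\mathbf 1\{Z_i>\sqrt k\}/p_k$. Their mean is $\pi$, and every arm they use is overestimated by at least $\sqrt k$ standard errors. They can therefore absorb an LCB shift of that size. Their norm grows by a factor $p_k^{-1/2}$, but the same shift suppresses most of the noise on all other arms. SWIM balances these two effects.

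## 4 Shifted Water-filling for policy IMprovement (SWIM)

### 4.1 Decision variables and the rate

Let $c=s\mu=1/(ns)$, let $\nu=\sqrt n\,c$ be the corresponding unit vector, and let $P=I-\nu\nu^\top$. The change of variables $x=s(\pi-\mu)$ maps $\Pi(\varepsilon)$ onto
$$\{x:\ x\ge-c,\ \nu^\top x=0,\ \|x\|\le\varepsilon\},$$
and $V^\pi-V^\mu=x^\top(r/s)$.

**Definition 4.1 (Rate).** For $\ell\ge1$, let
$$\Gamma_\ell(\varepsilon)=\varepsilon\sqrt\ell+\max_{1\le j\le d/2}\frac{h_j(\varepsilon)}{\sqrt{\log(e+j/\ell)}},\qquad h_j(\varepsilon)=s_j\min\Big\{n\varepsilon^2,\ \log\Big(1+\frac{\varepsilon\sqrt j}{s_j}\Big)\Big\}.$$

The rate is nondecreasing in $\varepsilon$ and $\ell$. Doubling either argument changes it by at most a constant factor. We use the confidence parameters
$$L=\log(6/\delta),\qquad L_E=L+\log|E|,\qquad L'=L_E+\sqrt{dL_E}.$$
To a pair $(\varepsilon,\ell)$ with $\varepsilon>0$ we attach
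$$k=\Big\lceil\log\frac{3\Gamma_\ell(\varepsilon)^2}{\varepsilon^2\ell}\Big\rceil,\qquad m=\ell e^k,\qquad U=\varepsilon\sqrt m,\tag{4}$$
where the ceiling is the usual integer one. Then $\sqrt3\,\Gamma_\ell(\varepsilon)\le U\le3\Gamma_\ell(\varepsilon)$.

### 4.2 Water-filling

A *candidate* is a policy together with a proposed lower bound on its improvement over $\mu$.

**Wide candidates.** For $k=1,\dots,\lceil\log6d\rceil$, let $m_k=Le^k$ and
$$D_k(u)=\sum_i\exp\Big(-\frac{\sqrt k\,u}{s_i}-\frac{u^2}{2s_i^2}\Big),\qquad u_k=\min\{u\ge0:D_k(u)\le55km_k\},$$
$$W_k(z)=\Big(\frac{\hat r-z}{s}-\sqrt k\Big)_+,\qquad q_k=\sqrt{110\,p_km_k}+\sqrt{2(L+k)}.$$
The water level $z_k$ solves $\|W_k(z_k)\|=q_k$. The candidate is
$$\pi^{(k)}\propto W_k(z_k)/s,\qquad g_k=z_k-u_k-\mu^\top\hat r-\sqrt{2L/n}.\tag{5}$$
Thus $\pi^{(k)}$ reweights $\mu_i$ by the excess of $\hat r_i-\sqrt k\,s_i$ over the water level.

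**Narrow candidates.** Given $0<\varepsilon<n^{-1/2}$ and $\ell\ge1$, take $k,m,U$ from (4) and set
$$\beta=\frac{\varepsilon^2}{3U},\qquad\kappa=\frac\beta{p_k},\qquad a_i=\max\{c_i,\ \kappa\psi(-\sqrt k)\}.$$
Let $t_i\le\sqrt k$ solve $\kappa\psi(-t_i)=a_i$, and define
$$F(y)=\frac\kappa2\|(y-t)_+\|^2.\tag{6}$$
For each $\varepsilon\in E$ below $n^{-1/2}$, use this construction with $\ell=L'$. Put
$$\omega=2\kappa L'/L_E,\qquad q=\mathbb EF(Z)+2d\kappa^2/\omega+\omega L_E,\qquad y_g=(\hat r-\mu^\top\hat r-g)/s.$$
The candidate $(\pi^{(\varepsilon)},g_\varepsilon)$ is defined by
$$F(y_{g_\varepsilon})=q,\qquad \pi^{(\varepsilon)}\propto\nabla F(y_{g_\varepsilon})/s.\tag{7}$$

> **Algorithm 1 (SWIM).** Input: $\hat r,s,\delta,E$.
> 1. Compute the candidates (5) and (7).
> 2. Add the candidates $(\mu,0)$ and $(\pi_T,g_T)$.
> 3. Return the candidate $(\hat\pi,\hat g)$ with the largest second entry.

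**Implementation details.** The functions $z\mapsto\|W_k(z)\|^2$ and $g\mapsto F(y_g)$ are continuous and piecewise quadratic. They decrease strictly from infinity until they reach zero. So each water level is unique and can be found by sorting. The constants $u_k$ and $t_i$ are found by bisection. Only the TRUST candidate needs cone programs or simulation, and omitting it removes only the first entry of the minimum in (8) below.

## 5 Theoretical guarantees

### 5.1 Problem-dependent analysis

**Theorem 5.1 (Main theorem).** For a universal constant $C$, let
$$\rho(\varepsilon)=\min\Big\{2\mathcal G(\lceil\varepsilon\rceil),\ \ C\,\Gamma_L\big(\max\{\varepsilon,n^{-1/2}\}\big),\ \ C\,\Gamma_{L'}(\lceil\varepsilon\rceil)\Big\}.\tag{8}$$
For every $s$ and $r$, the following hold together with probability at least $1-3\delta$.

1. The improvement over the reference policy satisfies
$$V^{\hat\pi}-V^\mu\ \ge\ \hat g\ \ge\ \max\Big\{0,\ \sup_\pi\big[V^\pi-V^\mu-\rho(\varepsilon(\pi))\big]\Big\}.$$
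2. Every comparator $\pi$ satisfies $V^\pi-V^{\hat\pi}\le\rho(\varepsilon(\pi))$.
3. The value has the computable lower bound $V^{\hat\pi}\ge\mu^\top\hat r+\hat g-\sqrt{2L/n}$.

The second entry of (8) involves no grid and no cost for adapting to the radius. To state its optimality, let $R^*(\varepsilon,\delta)$ be the infimum of all $R$ for which some possibly randomized rule satisfies
$$\mathbb P_r\big(\mathrm{Reg}_\varepsilon(\hat\pi)>R\big)\le\delta\quad\text{for all }r\in\mathbb R^d.$$
The rule may depend on $s$, $\varepsilon$ and $\delta$. Call a rule *safe* if $\mathbb P_r(V^{\hat\pi}<V^\mu)\le\delta$ for all $r$. Let $R^*_{\rm safe}$ be the same infimum over safe rules.

**Theorem 5.2 (Minimax rate).** For every $s$, every $0<\varepsilon\le\varepsilon_0$ and every $\delta\le1/100$,
$$R^*(\varepsilon,\delta)\asymp\Gamma_L(\varepsilon).$$
If $\varepsilon\le n^{-1/2}$, then also
$$R^*_{\rm safe}(\varepsilon,\delta)\gtrsim\Gamma_L(\varepsilon)+\varepsilon(dL)^{1/4}.$$

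For $\varepsilon\ge n^{-1/2}$, the upper bound is Theorem 5.1 applied with $\delta/3$. For smaller radii it is proved in Appendix B.3. The lower bounds are in Appendix C.

**Balanced designs.** Suppose $s_i=\sigma$ for all $i$, and let $\chi=\varepsilon\sqrt d/\sigma\ge1$. Appendix D shows that
$$\Gamma_L(\varepsilon)\asymp\varepsilon\sqrt L+\frac{\sigma\log(1+\chi)}{\sqrt{\log(e+d/L)}}.\tag{9}$$
At $\varepsilon=\sigma/d$ we have $h_j\le\varepsilon$, so $\Gamma_\ell(\varepsilon)\asymp\varepsilon\sqrt\ell$. With (3), this gives the following orders for radii in $E$, when $\delta$ and $|E|$ are fixed.

| Radius | Bound of Theorem 3.1 | SWIM | Best safe rule | Best rule |
|---|---|---|---|---|
| $\sigma/\sqrt d$ | $\gtrsim\sigma$ | $\sigma/\sqrt{\log d}$ | $\sigma/\sqrt{\log d}$ | $\sigma/\sqrt{\log d}$ |
| $\sigma/d$ | $\gtrsim\sigma d^{-1/2}$ | $\sigma d^{-3/4}$ | $\sigma d^{-3/4}$ | $\sigma d^{-1}$ |

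**Small radii.** Since $\Gamma_L(0)=0$, a rule that attained $C\Gamma_L(\varepsilon)$ at all radii at once would be safe. The second row shows that no such rule exists in general. On the other hand, Definition 4.1 gives
$$\Gamma_{L'}(\varepsilon)\le\sqrt{\log(e+d)}\,\big[\Gamma_{L_E}(\varepsilon)+\varepsilon(dL_E)^{1/4}\big].$$
So at grid points below $n^{-1/2}$, SWIM matches the safe lower bound up to this factor and the replacement of $L$ by $L_E$. We do not close that logarithmic gap.

### 5.2 Proof of Theorem 5.1

We use two lemmas, proved in Appendices A and B.

**Lemma 5.3.** Let $\varepsilon\ge n^{-1/2}$, and take $k,U$ from (4) with $\ell=L$. Then $k\le\lceil\log6d\rceil$ and $u_k\le24U$.

**Lemma 5.4.** For each narrow candidate, with probability at least $1-2e^{-L_E}$,
$$V^{\pi^{(\varepsilon)}}-V^\mu\ge g_\varepsilon\ge\max_{\pi\in\Pi(\varepsilon)}V^\pi-V^\mu-C\Gamma_{L'}(\varepsilon).$$

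The Gaussian facts (F1)–(F4) used below are collected in Appendix E.

*The wide certificates are valid.* The variable $S_k=\|(Z-\sqrt k-u_k/s)_+\|$ is a 1-Lipschitz function of $Z$. By (F1),
$$\mathbb ES_k^2\le\frac{2p_k}kD_k(u_k)\le110\,p_km_k.$$
By (F2), $\mathbb P(S_k>q_k)\le e^{-L-k}$. Hence $S_k\le q_k$ for all $k$ with probability at least $1-e^{-L}$. On this event, $W=W_k(z_k)\ge0$ satisfies
$$W^\top\frac{r-z_k+u_k}s=\|W\|^2-W^\top\Big(Z-\sqrt k-\frac{u_k}s\Big)\ge q_k^2-q_kS_k\ge0.$$
Dividing by $\sum_iW_i/s_i$ gives
$$V^{\pi^{(k)}}\ge z_k-u_k.\tag{10}$$

*The wide certificates are large.* Fix $\pi$ and $k$, and let
$$z=V^\pi-\|s\pi\|\,\frac{q_k+1+\sqrt{2L}}{\sqrt{p_k}},\qquad\Lambda_i=\frac{s_i\pi_i}{p_k}\mathbf 1\{Z_i>\sqrt k\}.$$
We have $\Lambda\ge0$, $\mathbb E\Lambda=s\pi$ and $\Lambda_i(Z_i-\sqrt k)\ge0$. Therefore
$$\mathbb E\,\Lambda^\top W_k(z)\ge\mathbb E\,\Lambda^\top\Big(\frac{r-z}s+Z-\sqrt k\Big)\ge V^\pi-z.$$
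Since $\mathbb E\|\Lambda\|^2=\|s\pi\|^2/p_k$, Cauchy–Schwarz gives
$$\big(\mathbb E\|W_k(z)\|^2\big)^{1/2}\ge q_k+1+\sqrt{2L}.$$
The norm $\|W_k(z)\|$ is 1-Lipschitz in $Z$. By (F2), its mean is at least $q_k+\sqrt{2L}$, and it is at least $q_k$ with probability at least $1-e^{-L}$. In that case $z_k\ge z$.

Apply this once, to a deterministic pair $(\pi,k)$ that maximizes $z-u_k$. By (F1), $(L+k)/p_k\lesssim Le^k$, so $(q_k+1+\sqrt{2L})/\sqrt{p_k}\lesssim\sqrt{m_k}$. Thus, with probability at least $1-e^{-L}$,
$$\max_{k'}(z_{k'}-u_{k'})\ge V^\pi-u_k-C\|s\pi\|\sqrt{m_k}\quad\text{for all }\pi\text{ and }k.\tag{11}$$
Given $\pi$, let $\varepsilon=\max\{\varepsilon(\pi),n^{-1/2}\}$ and choose $k$ as in Lemma 5.3. By (1), $\|s\pi\|\le\sqrt2\,\varepsilon$. So the right side of (11) is at least $V^\pi-C\Gamma_L(\varepsilon)$.

*Combining the candidates.* With probability at least $1-2e^{-L}$,
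$$|\mu^\top\hat r-V^\mu|\le\sqrt{2L/n}.\tag{12}$$
Intersect (10)–(12) with the events of Lemma 5.4 and Theorem 3.1. The total failure probability is at most $6e^{-L}+2\delta=3\delta$.

On this intersection every candidate's bound is valid, so $V^{\hat\pi}-V^\mu\ge\hat g\ge0$. TRUST supplies the first entry of (8). The wide candidates supply the second, because $\sqrt{L/n}\le\Gamma_L(n^{-1/2})$. The narrow candidates supply the third when $\lceil\varepsilon(\pi)\rceil<n^{-1/2}$, and otherwise the third entry is at least the second. This proves claim 1. Claim 2 is a rearrangement, and claim 3 follows from (12). ∎

## 6 Conclusion

The minimax cost of competing with a trust region is $\Gamma_L$, which can be far below the region's Gaussian complexity. At all radii above $n^{-1/2}$, one water-filling algorithm attains and certifies this rate. The proofs use Gaussian noise with known variances, and we have not optimized the constants or run experiments. The exact rate of safe rules below $n^{-1/2}$ remains open.

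## A Proof of Lemma 5.3

Since $h_j\le\varepsilon\sqrt j$, we have $\Gamma_L(\varepsilon)^2/\varepsilon^2\le2L+d\le2dL$. This gives the bound on $k$.

Write $w_j=\varepsilon\sqrt j/s_j$. For $j\le d/2$, (1) gives $n\varepsilon^2\ge\max\{1,w_j^2\}\ge\log(1+w_j)$, so $h_j=s_j\log(1+w_j)$.

The function $s\log(1+v/s)$ is increasing in $s$, concave in $v$, and zero at $v=0$. Comparing any $j\ge2$ with $\lfloor j/2\rfloor\ge j/3$, and using $U\ge\sqrt3\,\Gamma_L(\varepsilon)$, we get
$$s_j\log(1+w_j)\le U\sqrt{\log(e+j/L)}\quad\text{for all }j\le d.\tag{13}$$

Consider $j=kme^{2\lambda}$ with $\lambda\ge2$. Put $y=U/s_j$ and $B=\sqrt{2k+2\lambda}$. Then $w_j=y\sqrt k\,e^\lambda$ and $\log(e+j/L)\le B^2$, so (13) gives $\log(1+y\sqrt k\,e^\lambda)\le yB$. Hence
$$e^{yB}\ge\frac{e^{yB}-1}{yB}\ge\frac{\sqrt k\,e^\lambda}B\ge\frac{e^\lambda}{\sqrt{2+2\lambda}}\ge e^{\lambda/2}.$$
It follows that $y(\sqrt k+\sqrt\lambda)\ge\lambda/3$. So either $y\sqrt k\ge\lambda/6$ or $y\ge\sqrt\lambda/6$. In both cases the $j$-th term of $D_k(24U)$ is at most $e^{-4\lambda}=(km/j)^2$. The remaining terms are at most one, and therefore
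$$D_k(24U)\le e^4km+\sum_{j\ge e^4km}(km/j)^2\le(e^4+2e^{-4})km\le55km.\qquad∎$$

## B A fine-grained analysis of small radii

Fix $0<\varepsilon<n^{-1/2}$ and $\ell\ge1$, and take $F$ from (6). Define
$$f(y)=F(y)-c^\top y,\qquad\Psi(\theta)=\mathbb Ef(\theta+Z)-\mathbb Ef(Z).$$
The function $f$ is separable and convex, with $\kappa$-Lipschitz gradient. By (F1), $\kappa=\varepsilon/(3\sqrt m\,p_k)\lesssim\varepsilon\sqrt{k/\ell}$. Consequently
$$\kappa\ell\lesssim U,\qquad\kappa^2/\varepsilon\lesssim U.\tag{14}$$

### B.1 Curvature of the smoothed objective

**Lemma B.1.** If $x\ge-c$ and $\|x\|\le3\varepsilon$, then $\Psi(\theta)\ge x^\top\theta-104U$ for all $\theta$.

*Proof.* We have $\Psi(\theta)=\sum_i[M_i(\theta_i)-c_i\theta_i]$, where $M_i(0)=0$ and $M_i'(v)=\kappa\psi(v-t_i)$. Fix $i$ and put $\lambda=x_i+c_i\ge0$.

For $v\ge0$ we have $M_i''(v)=\kappa\Phi(v-t_i)\ge\beta$. Since $M_i'(0)=a_i$, this gives $\lambda v-M_i(v)\le(\lambda-a_i)^2/(2\beta)$.

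The function $\psi$ is a convolution of log-concave functions, hence log-concave. For $v<0$, the tangent bound for $\log M_i'$ at zero gives $M_i'(v)\le a_ie^{\beta v/a_i}$. Integrating, $M_i(v)\ge(a_i^2/\beta)(e^{\beta v/a_i}-1)$. Therefore
$$\lambda v-M_i(v)\le\frac{a_i}\beta\Big(\lambda\log\frac\lambda{a_i}-\lambda+a_i\Big)\le\frac{(\lambda-a_i)^2}\beta.$$

Let $J=\#\{i:c_i<\beta/\sqrt k\}$. By (F1), $\kappa\psi(-\sqrt k)\le\beta/\sqrt k$. So $a-c$ has at most $J$ nonzero entries, each in $[0,\beta/\sqrt k]$. Summing over coordinates,
$$x^\top\theta-\Psi(\theta)\le\frac{2\|x\|^2+2\|a-c\|^2}\beta\le54U+\frac{2J\beta}k.\tag{15}$$

It remains to bound $J$. Let $j=\lceil36km\rceil$ and suppose that $J\ge2j$. Then $j\le d/2$. Also $c_j<\beta/\sqrt k$, because $c_i$ is nondecreasing in $i$. Thus
$$n\varepsilon^2s_j=\varepsilon^2/c_j>3\sqrt k\,U.$$
By (1), $\varepsilon\sqrt j/s_j<1$, so
$$s_j\log(1+\varepsilon\sqrt j/s_j)\ge\varepsilon\sqrt j/2\ge3\sqrt k\,U.$$
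Hence $h_j\ge3\sqrt k\,U$. But Definition 4.1 gives $h_j\le U\sqrt{\log(e+37ke^k)}<3\sqrt k\,U$, a contradiction.

So $J\le74km$. Since $m\beta=U/3$, the right side of (15) is at most $104U$. ∎

### B.2 Proof of Lemma 5.4

Here $\ell=L'$ and $\omega\ge2\kappa$. Put $\theta_g=(r-V^\mu-g)/s$. Then $y_g=\theta_g+PZ$, $c^\top PZ=0$ and $c^\top\theta_g=-g$.

*Validity.* Smoothness and Young's inequality give, for all $z,z'\in\mathbb R^d$,
$$f(z)\le f(z')+\frac{\|\nabla f(z')\|^2}\omega+\frac\omega2\|z-z'\|^2.$$
Each coordinate of $\nabla f(Z)$ has mean $a_i-c_i\in[0,\kappa]$ and variance at most $\kappa^2$. We apply Jensen's inequality to $PZ=\mathbb E[Z\mid PZ]$, followed by (F3):
$$\mathbb Ee^{f(PZ)/\omega}\le\mathbb Ee^{f(Z)/\omega}\le\exp\Big(\frac{\mathbb Ef(Z)+2d\kappa^2/\omega}\omega\Big).$$
Since $\mathbb Ef(Z)=\mathbb EF(Z)$, Markov's inequality gives $F(PZ)=f(PZ)\le q$ with probability at least $1-e^{-L_E}$. On this event, convexity at $g=g_\varepsilon$ gives
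$$\nabla F(y_g)^\top\theta_g\ge F(y_g)-F(PZ)\ge0.$$
This says that $V^{\pi^{(\varepsilon)}}-V^\mu\ge g_\varepsilon$.

*Size.* Choose $\pi\in\Pi(\varepsilon)$ with positive entries and value within $U$ of the maximum. Mixing a maximizer with $\mu$ gives such a policy. Put $x=s(\pi-\mu)>-c$.

Since $\psi$ maps $\mathbb R$ onto $(0,\infty)$, there is $\theta^*$ such that $\xi(z')=\nabla f(\theta^*+z')$ satisfies $\mathbb E\xi(Z)=x$. Independence of the coordinates and Gaussian integration by parts give
$$\mathbb E\|\xi(Z)\|^2\le\varepsilon^2+d\kappa^2,\qquad\mathbb E\big[(\nu^\top\xi(Z))(\nu^\top Z)\big]\le\kappa.$$
Fix a deterministic $g$, and write $\xi=\xi(z')$. Note that $Pz-z'=P(z-z')-(\nu^\top z')\nu$. Convexity and Young's inequality then give
$$f(\theta_g+Pz)\ge f(\theta^*+z')+\xi^\top(\theta_g-\theta^*)-(\nu^\top\xi)(\nu^\top z')-\frac{\|\xi\|^2}{2\omega}-\frac\omega2\|z-z'\|^2.$$
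Apply (F3) to the negative of this inequality, and Lemma B.1 at $\theta^*$. With probability at least $1-e^{-L_E}$,
$$f(y_g)\ge\mathbb Ef(Z)+x^\top\theta_g-104U-\kappa-\frac{\varepsilon^2+d\kappa^2}{2\omega}-\omega L_E.$$
We have $x^\top\theta_g=V^\pi-V^\mu$ and $F(y_g)=f(y_g)-g$. So the last inequality reads $F(y_g)\ge q$ for the choice
$$g=V^\pi-V^\mu-\Big[104U+\kappa+\frac{\varepsilon^2+5d\kappa^2}{2\omega}+2\omega L_E\Big],$$
and then $g_\varepsilon\ge g$. Finally,
$$\omega L_E=2\kappa L',\qquad d\kappa^2/\omega\le\kappa L',\qquad \varepsilon^2/\omega\le\varepsilon^2/\beta=3U.$$
By (14), the bracket is at most $CU$. ∎

### B.3 The upper bound of Theorem 5.2 for $\varepsilon<n^{-1/2}$

Use (6) with $\ell=L$. Output $\hat\pi=\nabla F(y)/s$, where $y=\hat r/s-\hat v\nu$ and the scalar $\hat v$ is chosen so that the weights sum to one.

Put $\theta=r/s$ and $\hat x=\nabla f(y)=s(\hat\pi-\mu)$. Then $\nu^\top\hat x=0$, and the improvement is $\mathcal I=V^{\hat\pi}-V^\mu=\hat x^\top\theta$. For every $v\in\mathbb R$ and $z'\in\mathbb R^d$, smoothness and convexity at $y$ give
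$$f(\theta-v\nu+z')\le f(y)+\hat x^\top(z'-Z)+\kappa\|z'-Z\|^2+\kappa(v-\hat v)^2,$$
$$f(z')\ge f(y)+\hat x^\top(z'-Z)-\mathcal I.$$
Subtract the second line from the first, and apply (F3) with $\omega=2\kappa$:
$$\mathbb E\exp\Big(-\frac{\mathcal I}{2\kappa}-\frac{(v-\hat v)^2}2\Big)\le\exp\Big(-\frac{\Psi(\theta-v\nu)}{2\kappa}\Big).\tag{16}$$

Let $\pi$ be optimal in $\Pi(\varepsilon)$, and let $x=s(\pi-\mu)$. Both vectors $x\pm\varepsilon\sqrt n\,(x+c)$ are at least $-c$, and by (1) both have norm at most $3\varepsilon$. Lemma B.1 with the better sign yields
$$\Psi(\theta-v\nu)\ge V^\pi-V^\mu-104U+\varepsilon\,|v-\sqrt n\,V^\pi|.$$
Integrate (16) over $v$, using $\int e^{-v^2/2}dv\ge2$:
$$\mathbb Ee^{-\mathcal I/(2\kappa)}\le\frac{2\kappa}\varepsilon\exp\Big(-\frac{V^\pi-V^\mu-104U}{2\kappa}\Big).$$
By Markov's inequality and (14), with probability at least $1-e^{-L}$,
$$\mathrm{Reg}_\varepsilon(\hat\pi)\le104U+2\kappa L+2\kappa\log(2\kappa/\varepsilon)\lesssim U\lesssim\Gamma_L(\varepsilon).\qquad∎$$

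## C Lower bounds

Throughout, $L\ge\log600$ and $\delta=6e^{-L}$. The empirical means are sufficient statistics, so it is enough to consider randomized rules based on $\hat r$.

### C.1 The confidence term

Take a policy with $\varepsilon(\pi)=\varepsilon$, and put $x=s(\pi-\mu)$ and $A=\sqrt L/4$. Consider the two instances $r^\pm=\pm Asx/\varepsilon$, whose KL divergence is $L/8$.

Write $\hat x=s(\hat\pi-\mu)$. Under $r^+$, the rule loses at least $A\varepsilon/2$ to $\pi$ when $\hat x^\top x\le\varepsilon^2/2$. Under $r^-$, it loses at least as much to $\mu$ on the complementary event. By (F4), one of these two probabilities is at least $e^{-L/8}/4>\delta$. Hence
$$R^*\gtrsim\varepsilon\sqrt L.\tag{17}$$

### C.2 The selection term

Let $K=10^8$. Call $j$ *admissible* if $KL\le j\le d/2$ and $4j\le n^2\varepsilon^2s_j^2$. We first show that each admissible $j$ satisfies
$$R^*\gtrsim\frac{s_j\log(1+w)}{\sqrt{\log(e+j/L)}},\qquad w=\frac{\varepsilon\sqrt j}{s_j}.\tag{18}$$

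*The prior.* Set
$$T=\min\{1+w^2,\sqrt{j/L}\},\qquad\alpha=\frac1{100T},\qquad b=\sqrt{\log(j/L)},\qquad A=\frac{\log(10T)}{6b}\le b.$$
For $i\le j$ let $r_i=As_i\zeta_i$, where the signs $\zeta_i$ are independent and $\mathbb P(\zeta_i=1)=\alpha$. For $i>j$ let $r_i=0$.

Let $\mathcal H$ be the event that $\hat r_i/s_i\le3b$ for all $i\le j$. Each of these independent conditions fails with probability at most $\Phi(-2b)\le(L/j)^2/2$. So $\mathbb P(\mathcal H)\ge e^{-L^2/j}\ge e^{-L/K}$.

*The learner's value.* On $\mathcal H$, the posterior odds of $\zeta_i=1$ are at most $\frac\alpha{1-\alpha}e^{6Ab}\le\frac19$. By Markov's inequality, the positive signs carry more than half of $\sum_{i\le j}s_i\hat\pi_i$ with posterior probability at most $1/5$. Therefore
$$\mathbb P(V^{\hat\pi}\le0\mid\mathcal H)\ge4/5.$$

*The comparator's value.* Given $\mathcal H$, the signs are i.i.d., and each is positive with probability at least $\alpha/2$. Since $\alpha j/2\ge\sqrt{jL}/200\ge50$, Chebyshev's inequality shows that at least $M=\lceil\alpha j/4\rceil$ signs are positive with conditional probability at least $0.9$.

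In that case, choose $M$ such arms and give each the weight $\lambda/s_i$, where
$$\lambda=\min\{\varepsilon/\sqrt{2M},\ s_j/M\}.$$
These weights sum to at most one. Spread the remaining mass over the arms $i>j$ in proportion to $\mu_i$.

The precision $n'=\sum_{i>j}s_i^{-2}$ satisfies $n'\ge n/2$ and $n-n'\le j/s_j^2$. By (1) and admissibility, the resulting policy has
$$\varepsilon(\pi)^2\le M\lambda^2+\frac1{n'}-\frac1n\le\frac{\varepsilon^2}2+\frac{2j}{n^2s_j^2}\le\varepsilon^2.$$
Since $M\ge j/(400T)$ and $T\le1+w^2$, its value is
$$AM\lambda\gtrsim As_j\min\{w,1\}\gtrsim\frac{s_j}b\min\big\{\log(1+w),\ \log(1+\sqrt{j/L})\big\}.\tag{19}$$

The events for the learner and the comparator occur together with probability at least $e^{-L/K}/2>\delta$. So $R^*$ is at least a constant times the right side of (19). Moreover,
$$s_j\log(1+w)\le s_j\log(1+\sqrt{j/L})+\varepsilon\sqrt L.$$
Together with (17), this proves (18).

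*General indices.* Let $j\le d/2$ be arbitrary, and put
$$y=\min\{j,\ n^2\varepsilon^2s_j^2/4\},\qquad v=\varepsilon\sqrt y/s_j.$$
If $n\varepsilon^2\ge1$, then (1) gives $y\ge j/4$. If $n\varepsilon^2<1$, then $v\le1/2$ and $h_j\le2s_jv$. In both cases $h_j\le3s_j\log(1+v)$.

If $y<KL+1$, then $h_j\le3\varepsilon\sqrt y\lesssim\varepsilon\sqrt L$, and (17) applies. Otherwise $j'=\lfloor y\rfloor$ is admissible, with $y/2\le j'\le j$ and $s_{j'}\ge s_j$. Then (18) at $j'$ gives $R^*\gtrsim h_j/\sqrt{\log(e+j/L)}$. We conclude that $R^*\gtrsim\Gamma_L(\varepsilon)$. ∎

### C.3 Safe rules

Let $\varepsilon\le n^{-1/2}$. Since $R^*_{\rm safe}\ge R^*$, it remains to prove $R^*_{\rm safe}\gtrsim\varepsilon(dL)^{1/4}$. By (17), we may assume $d\ge32$.

*A safe rule rarely moves at $r=0$.* Draw $r=\tau G$ with $G\sim\mathcal N(0,I_d)$ and $\tau>0$. Safety gives $\mathbb P((\hat\pi-\mu)^\top G<0)\le\delta$. As $\tau\to0$, the law of $(G,\hat r)$ converges in total variation to a product law. The probability therefore tends to $\frac12\mathbb P_0(\hat\pi\ne\mu)$, and so $\mathbb P_0(\hat\pi\ne\mu)\le2\delta$.

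*An alternative at which it must move.* Let $r=As\zeta$, with uniform random signs $\zeta$ and $dA^4=L/8$. Let $S=\{i:\zeta_i=1\}$. Condition on the event that $|S|\ge d/2$ and $\nu^\top\zeta\le2$. By Hoeffding's inequality, it has probability at least $1/2-e^{-2}>1/3$. Call the resulting law of the data $\mathbb P_1$.

The vector $x=\varepsilon P\mathbf 1_S/\sqrt{|S|}$ satisfies $x\ge-\varepsilon\nu\ge-c$, so it defines a policy in $\Pi(\varepsilon)$. Its improvement is
$$Ax^\top\zeta\ge A\varepsilon\big(\sqrt{d/2}-2\big)\ge A\varepsilon\sqrt d/3.$$
A rule that guarantees a smaller suboptimality must have $\mathbb P_1(\hat\pi=\mu)\le\delta$.

*The two requirements conflict.* Without the conditioning, the likelihood ratio with respect to $\mathbb P_0$ has second moment $\cosh(A^2)^d\le e^{L/16}$. Conditioning multiplies the ratio by at most three. Hence $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\log9+L/16$.

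Now (F4) gives $3\delta\ge e^{-L/16}/18$, that is, $e^{15L/16}\le324$. This fails for $L\ge\log600$. Therefore $R^*_{\rm safe}\ge A\varepsilon\sqrt d/3\gtrsim\varepsilon(dL)^{1/4}$. ∎

## D Proof of (9)

The index $j=\lfloor d/2\rfloor$ gives the lower bound. For the upper bound, put $D=d/L$ and $y=\varepsilon\sqrt L/\sigma$, so that $\chi=y\sqrt D$. The $j$-th term of the rate, divided by $\sigma$, is at most
$$\frac{\log(1+y\sqrt{j/L})}{\sqrt{\log(e+j/L)}}.$$
If $D\le1$, this is at most $y$. If $D>1$, there are three cases.

- If $j/L\ge\sqrt D$, the denominator is comparable to $\sqrt{\log(e+D)}$, and the numerator is at most $\log(1+\chi)$.
- If $j/L<\sqrt D$ and $y\le D^{-1/3}$, the term is at most $D^{-1/12}\lesssim1/\sqrt{\log(e+D)}$. This suffices because $\chi\ge1$.
- If $y>D^{-1/3}$, the term is at most $y+\sqrt{\log(e+D)}$. This suffices because $\chi\ge D^{1/6}$. ∎

## E Auxiliary lemmas

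**(F1) Gaussian tails.** For $b\ge1$ and $x\ge0$, shifting the variable of integration gives $\Phi(-b-x)\le\Phi(-b)e^{-bx-x^2/2}$. Integrating this bound yields
$$\psi(-b)\le\frac{\Phi(-b)}b,\qquad\mathbb E(Z_1-b-x)_+^2\le\frac{2\Phi(-b)}{b^2}e^{-bx-x^2/2}.$$
The standard lower bound on Mills' ratio gives $1/p_k\lesssim\sqrt k\,e^{k/2}$ for $k\ge1$.

**(F2) Concentration** (Boucheron et al., 2013). A 1-Lipschitz function of $Z$ has variance at most one. It exceeds its mean by more than $\sqrt{2u}$ with probability at most $e^{-u}$, and the same holds for the lower tail.

**(F3) Infimum convolution** (Talagrand, 1996; Bobkov and Götze, 1999). Let $\omega>0$, let $\varphi$ be measurable, and let $h(Z)$ be integrable. If $\varphi(z)\le h(z')+\frac\omega2\|z-z'\|^2$ for all $z,z'$, then
$$\mathbb Ee^{\varphi(Z)/\omega}\le e^{\mathbb Eh(Z)/\omega}.$$

**(F4) Bretagnolle–Huber inequality** (Lattimore and Szepesvári, 2020, Theorem 14.2). For probability measures $\mathbb P,\mathbb Q$ and any event $\mathcal A$,
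$$\mathbb P(\mathcal A)+\mathbb Q(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$
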